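# LOWER BOUNDS, EXPONENTIAL IN THE DEGREE, FOR ENVELOPES OF POLYNOMIALS AND FOR THE SWITCHINGS OF LINEAR OPTIMAL CONTROLS

Claude

*Autonomous unpublished manuscript*

## CONTENTS

I. Introduction
II. Optimal Control and Lower Envelopes
III. Layouts
IV. The Doubling Theorem
V. Envelopes of Polynomials
VI. Relation to Control Theory
VII. Examples
References
Abstract

## Chapter I

## INTRODUCTION

When a linear system is steered by controls from a polytope, an optimal control jumps between vertices, and a continuous-time algorithm has to find every jump. Jizmagian [1] finds them by a parametric linear program placed inside Dantzig's generalized program [2]. He proves that the jumps are finite in number and, for real eigenvalues, bounds them by counting bases. This paper asks how many jumps can be forced, given the order $n$ of the system and the number $v$ of vertices. There are two main results.

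The first concerns the parametric program alone. For every fixed $s\ge4$ and every $v\ge2$, there are at most $v$ polynomials of degree at most $s$ whose pointwise minimum has at least

$$c_s\,v\,2^{\lfloor (s-2)/2\rfloor\,\alpha(v)} \tag{1.1}$$

breakpoints. Here $c_s>0$ depends only on $s$, and $\alpha$ is the inverse Ackermann function. Sextics thus give $v\,4^{\alpha(v)}$, polynomials of degree eight give $v\,8^{\alpha(v)}$, and the base doubles with every two further degrees. The best published lower bound known to us, for any fixed degree, is of order $v\,\alpha(v)$. The bound (1.1) meets the Davenport–Schinzel upper bound when $s=4$. For $s\ge5$ we prove no matching upper bound.

The second result transfers (1.1), with $s=n-1$, to every system $\dot x=Fx+u$ of order $n\ge5$ whose matrix $F$ has a cyclic vector. The polytope and the target are ours to choose. The horizon may be arbitrarily short, and Pontryagin's general position condition holds.

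Chapter II states the problem and reviews earlier work. Chapter III introduces layouts, in which a prescribed picture is reproduced at many places on one envelope, and shows how to substitute one layout into another.

Chapter IV contains the main new step. It reproduces any picture drawn with polynomials of degree $d-1$, for even $d$, by curves of degree $d$ that each take part in two copies. The obvious method, reflection, would double the degree and is of use only for $d=2$.

Chapter V iterates this step and proves (1.1). Chapter VI constructs the control problems, and Chapter VII gives examples.

## Chapter II

## OPTIMAL CONTROL AND LOWER ENVELOPES

### A. The Control Problem

We consider

$$\dot x=Fx+u,\qquad x(0)=0,\qquad u(t)\in U, \tag{2.1}$$

where $F$ is a real $n\times n$ matrix and $U\subset\mathbb R^n$ is a polytope. An *admissible control* is a measurable function with values in $U$. Controls that agree almost everywhere are identified.

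A vector $w$ is *cyclic* for $F$ if $w,Fw,\dots,F^{n-1}w$ are independent. The *general position condition* [3] requires every edge direction of $U$ to be cyclic.

For a horizon $T$ and a dual vector $\pi$, put $\gamma(t)=e^{F'(T-t)}\pi$. The subproblem of [1] is

$$\text{minimize } \gamma(t)'u \text{ over } u\in U,\qquad 0\le t\le T. \tag{2.2}$$

Its value is the minimum, or *lower envelope*, of the functions $\gamma(t)'u_i$, where the $u_i$ are the vertices of $U$.

### B. Counting Switchings

**Definition 2.1.** A finite family of functions *has $N$ switchings* if there are points $t_0<\dots<t_N$ such that one function is strictly smallest at each point, and the smallest functions at consecutive points differ. These points are called *witnesses*. We write $K_s(v)$ for the largest $N$ attained by at most $v$ real polynomials of degree at most $s$.

A family keeps its $N$ switchings when its values at the witnesses are changed slightly.

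**Definition 2.2.** Let $A_1(j)=2j$ and $A_{k+1}(j)=A_k^{(j)}(1)$, where the superscript denotes iteration. Let $\alpha(v)$ be the least $k\ge 1$ with $A_k(k)\ge v$.

The other usual definitions of $\alpha$ differ from this one by a bounded amount, which affects only $c_s$. We use the following standard facts.

- $A_k(j)$ is nondecreasing in both arguments, and $A_k(2)=A_k^{(2)}(1)=4$.
- $A_k(j)\ge2^j\ge j^2$ for $k\ge2$ and $j\ge4$.
- For every primitive recursive $g$ there is a $c$ with $g(j)\le A_c(j+3)$ for all $j$ [14].

Let $\lambda_s(v)$ be the greatest length of a sequence on $v$ symbols with no two equal neighbors and no alternating subsequence $abab\ldots$ of length $s+2$. If every two of $v$ continuous functions meet at most $s$ times, their envelope has at most $\lambda_s(v)$ pieces [4]. The results of [6, 7, 8], collected in [8, Theorem 1.2], give

$$\lambda_4(v)=\Theta\big(v2^{\alpha(v)}\big),\qquad \lambda_5(v)=\Theta\big(v\,\alpha(v)2^{\alpha(v)}\big), \tag{2.3}$$

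and $\lambda_s(v)=v\,2^{(1+o(1))\alpha(v)^r/r!}$ for $s\ge6$, where $r=\lfloor(s-2)/2\rfloor$.

Three lines of earlier work bear on our question.

*Switching bounds [1, 3, 12].* With real eigenvalues and a box of controls, each input of a time-optimal control switches at most $n-1$ times under general position [3]. Propositions 4.1 and 6.5 of [1] give upper bounds for arbitrary polytopes. Growth with the horizon, for a single input and complex eigenvalues, is studied in [12].

*Extremal sequences [4–8].* Davenport and Schinzel introduced their sequences to bound envelopes of solutions of a linear differential equation with real characteristic roots. Hart and Sharir [5] proved superlinear growth by a recursive shuffle of blocks. Agarwal, Sharir and Shor [6], and later Nivasch [7], combined the shuffle with a doubling of blocks.

*Geometric realizations [9, 10, 11].* Wiernik and Sharir [9] obtained $\Omega(v\alpha(v))$ pieces with line segments by nesting small copies of one configuration in another. The survey [10] reports a construction of Shor with the same order of growth for quartics, and asks for natural realizations of the higher-order sequences. Pettie [8, Section 8] also lists realization by polynomials as open. Nivasch [11] shows that geometric restrictions can exclude the standard sequences.

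The first line gives no superlinear lower bound in $v$. The second uses arbitrary continuous functions, which need not arise from any system (2.1). The third stops at $v\alpha(v)$. Our recursion follows the shuffle-and-double scheme of [5, 6, 7] and the nesting idea of [9]. What must be supplied is a doubling that does not raise the degree from one round to the next.

## Chapter III

## LAYOUTS

Until Section V.C, $d\ge2$ is a fixed even integer. The *$d$-coefficient* of a polynomial is its coefficient of degree $d$, which may be zero.

### A. Definitions

**Definition 3.1.** A *site* $B$ consists of a center $t_B$, a nonzero real scale $w_B$, and a *base* polynomial $q_B$ of degree at most $d-1$. The *embedding* of a function $p$ at $B$, and the *view* of a function $f$ from $B$, are

$$E_Bp(t)=q_B(t)+w_B^d\,p\Big(\frac{t-t_B}{w_B}\Big),\qquad f^B(x)=\frac{(f-q_B)(t_B+w_Bx)}{w_B^d}. \tag{3.1}$$

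These operations are inverse to each other and preserve inequalities. They also preserve the $d$-coefficient of a polynomial of degree at most $d$.

**Definition 3.2.** A *pattern* is a list $p=(p_1,\dots,p_m)$ of polynomials. Let $R\ge1$ and let $\theta$ be real. The *window* and the *roof* of a site are

$$W_B=\{t:|t-t_B|\le R|w_B|\},\qquad \rho_B(t)=q_B(t)+\theta(t-t_B)^d .$$

An *$(R,\theta)$-layout of $p$* consists of a finite indexed family of polynomials, called *curves*, and a finite nonempty set of sites with disjoint windows. Each site $B$ has a list of $m$ distinct curves $f_{B,1},\dots,f_{B,m}$, called its *members*. For every $B$ and all $|x|\le R$ we require:

- **(L1)** $|(f_{B,j})^B(x)-p_j(x)|<1/R$ for each $j$;
- **(L2)** $f^B(x)>R$ for each curve $f$ that is not a member of $B$;
- **(L3)** $(\rho_C)^B(x)>R$ for each site $C\ne B$.

Thus every site shows a copy of the pattern, with the other curves far above it. Condition (L3) leaves room for curves that will be added later.

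**Lemma 3.1.**

(a) An $(R',\theta')$-layout is an $(R,\theta)$-layout whenever $1\le R\le R'$ and $\theta\ge\theta'$.

(b) A $(2R,\theta)$-layout of $\tilde p$ is an $(R,\theta)$-layout of $p$ if $|\tilde p_j-p_j|\le1/(2R)$ on $[-R,R]$ for each $j$.

(c) Conditions (L1) and (L2) survive all sufficiently small uniform changes of the curves on the windows.

(d) Take an $(R+|\kappa|R^d,\theta)$-layout of $(p_j)$. Add $\kappa t^d$ to each curve and $\kappa t^d-\kappa(t-t_B)^d$ to each base $q_B$. The result is an $(R,\theta+\kappa)$-layout of $(p_j+\kappa x^d)$.

**Proof of Lemma 3.1.**

Parts (a) and (b) follow from the definition, since $d$ is even. Part (c) holds because there are finitely many strict inequalities on compact sets. In (d), the bases keep degree at most $d-1$, and each curve and each roof gains $\kappa t^d$. Hence each of their views gains $\kappa x^d$, which is at most $|\kappa|R^d$ in absolute value on $[-R,R]$.

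Q.E.D.

### B. Substitution

Let $\mathcal I$ be a layout whose curves are divided into *outer* curves $g_1,\dots,g_h$ and *inner* curves. Let $\mathcal O$ be a layout of the pattern $(g_1,\dots,g_h)$. The *composite* $\mathcal O[\mathcal I]$ places a copy of $\mathcal I$ at each site of $\mathcal O$, as follows.

Its sites are the pairs $(C,B)$, with $C$ in $\mathcal O$ and $B$ in $\mathcal I$. This site has center $t_C+w_Ct_B$, scale $w_Cw_B$ and base $E_Cq_B$.

Its curves are those of $\mathcal O$, together with $E_Cf$ for every $C$ and every inner curve $f$. The members of $(C,B)$ come from those of $B$: an inner member $f$ is replaced by $E_Cf$, and an outer member $g_i$ by the $i$-th member of $C$.

**Lemma 3.2.** Let $\mathcal I$ be an $(R,\theta)$-layout of $p$, and let $\theta^*<\theta$. Suppose that each inner curve satisfies $f(y)\ge\theta^*y^d$ for all large $|y|$. Then there is an $R^*$ such that $\mathcal O[\mathcal I]$ is an $(R,\theta)$-layout of $p$ for every $(R^*,\theta^*)$-layout $\mathcal O$ of $(g_1,\dots,g_h)$.

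**Proof of Lemma 3.2.**

By (3.1), $f^{(C,B)}=(f^C)^B$, and the roof of $(C,B)$ is $E_C\rho_B$. Choose $R^*$ so large that:

1. the windows of $\mathcal I$ lie in $[-R^*,R^*]$;
2. changing the outer curves by less than $1/R^*$ on this interval preserves (L1) and (L2) in $\mathcal I$;
3. a function exceeding $R^*$ on this interval has view greater than $R$ on $[-R,R]$ from every site of $\mathcal I$;
4. for $|y|\ge R^*$, every inner curve and every roof of $\mathcal I$ is at least $\theta^*y^d$.

Item 4 is possible for the roofs because $\theta>\theta^*$ and $d$ is even. By item 1, the new windows are disjoint.

Fix $(C,B)$. The curves and roofs embedded at $C$ satisfy the required conditions because they do so in $\mathcal I$. The members of $C$ satisfy them by item 2. The other curves of $\mathcal O$ satisfy (L2) by item 3.

It remains to consider $E_{C'}f$, where $C'\ne C$ and $f$ is an inner curve or a roof of $\mathcal I$. The window of $C$ lies outside the window of $C'$. By item 4, $E_{C'}f$ is therefore at least the roof of $C'$ on the window of $C$. By (L3) in $\mathcal O$, its view from $C$ exceeds $R^*$ on $[-R^*,R^*]$. Item 3 now gives (L2) or (L3), as required.

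Q.E.D.

## Chapter IV

## THE DOUBLING THEOREM

We seek a layout of a pattern of degree $d-1$ by curves of degree $d$, each a member of two sites. Two members of one site may cross $d-1$ times there. For $d\ge4$ they then cannot share their second site as well, so the incidences must form a large graph.

We first build this graph algebraically, with exact identities and without asking which curves are lowest. Afterwards we make all its sites appear on the envelope.

### A. Exact Systems of Translates

For $\mu\ge1$, define integers by $\sigma_0(h)=\mu$ and, for $e\ge1$,

$$\sigma_e(0)=1,\qquad \sigma_e(h)=\sigma_e(h-1)\,\sigma_{e-1}\big(\sigma_e(h-1)\big). \tag{4.1}$$

For fixed $e$, this is a primitive recursive function of $h$ and $\mu$.

**Lemma 4.1.** Let $P_1,\dots,P_h$ be polynomials of degree at most $e$, let $c_1,\dots,c_\mu$ be real, and let $\eta,\Lambda>0$. There exist a finite indexed family $\Phi$ of polynomials of degree at most $e$, and $\sigma_e(h)$ real numbers, called *stations*, at mutual distances at least $\Lambda$, with these properties.

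(a) Each station $a$ has a polynomial $Q_a$ of degree less than $e$ (zero if $e=0$) and a list of $h$ distinct elements of $\Phi$. The $j$-th of them equals $Q_a(t)+P_j(t-a)$.

(b) Each $\phi\in\Phi$ is listed at exactly $\mu$ stations $a_1(\phi),\dots,a_\mu(\phi)$. For some real $z_\phi$ and some $\omega_\phi\ge\Lambda$,

$$\left|\frac{a_i(\phi)-z_\phi}{\omega_\phi}-c_i\right|<\eta,\qquad i=1,\dots,\mu. \tag{4.2}$$

**Proof of Lemma 4.1.**

We use induction on $e$, and for fixed $e\ge1$ induction on $h$.

If $e=0$, choose distinct numbers $c_i'$ with $|c_i'-c_i|<\eta$. Take the stations $\omega c_i'$ for large $\omega$, and list the same constants $P_1,\dots,P_h$ at each. If $e\ge1$ and $h=0$, take one station, with $Q_a=0$ and $\Phi$ empty.

Otherwise, let $X$ be a system for $P_1,\dots,P_{h-1}$, with stations $a^1,\dots,a^u$. Put

$$G_i(t)=Q_{a^i}(t)+P_h(t-a^i),\qquad i=1,\dots,u.$$

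All the $G_i$ have the same coefficient $\kappa$ of $t^e$. So the list $(G_i-\kappa t^e)$ has degree at most $e-1$. Let $Y$ be a system for this list, with the same $c_i$, tolerance $\eta/2$, and a separation $\Lambda'$ to be chosen.

Add $\kappa t^e$ to every polynomial of $Y$. The $i$-th polynomial at a station $z$ of $Y$ becomes

$$\tilde Q_z(t)+G_i(t-z),\qquad \tilde Q_z(t)=Q_z(t)+\kappa t^e-\kappa(t-z)^e, \tag{4.3}$$

and $\tilde Q_z$ has degree less than $e$.

For each $z$, make a copy of $X$ with polynomials $\tilde Q_z(t)+\phi(t-z)$ and stations $z+a^i$. Assign to the station $z+a^i$ the polynomial $\tilde Q_z(t)+Q_{a^i}(t-z)$ as its $Q$. Append (4.3) to its list, as the $h$-th entry. This gives (a), and the number of stations is (4.1).

Property (b) passes from $X$ to its copies. A polynomial from $Y$ is still listed at $\mu$ stations, each displaced by at most $\Delta=\max_i|a^i|$. Choosing $\Lambda'\ge\Lambda+2\Delta$ and $\Lambda'>2\Delta/\eta$ gives both the separation and (4.2).

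Q.E.D.

### B. Two Sites for Every Curve

**Theorem 4.1.** For each even $d\ge2$ there is a nondecreasing primitive recursive function $D$ with the following property. Let $p$ consist of $m\ge1$ polynomials of degree at most $d$, all with the same $d$-coefficient $\kappa$. Let $\theta>\kappa$ and $R\ge1$. Then $p$ has an $(R,\theta)$-layout such that:

(a) each curve has degree at most $d$ and $d$-coefficient less than $\theta$;

(b) each curve is a member of exactly two sites;

(c) there are at most $D(m)$ curves and at most $D(m)$ sites.

**Proof of Theorem 4.1.**

By Lemma 3.1(d) we may assume $\kappa=0$, so that $\theta>0$.

If $d=2$, take the curves $p_j\big((t^2-L^2)/(2L)\big)$ and two sites with centers $\pm L$, scales $\pm1$ and zero bases. The $j$-th curve has view $p_j(x+x^2/(2L))$ from both sites. Each roof is at least $\theta(2L-R)^2$ on the other window. All assertions hold for large $L$.

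Now let $d\ge4$, and write

$$p_j(x)=c_jx^{d-1}+\bar p_j(x),\qquad \deg\bar p_j\le d-2.$$

There will be a *near* site for each station of Lemma 4.1, a *far* site for each polynomial of $\Phi$, and a curve for each incidence between them.

*Step I: The incidences.* Apply Lemma 4.1 with

$$e=d-1,\quad h=\mu=m,\quad P_j=p_j,\quad \eta=R^{-d},\quad \Lambda=3R,$$

and with the numbers $c_j$ just defined. Add a small multiple of $t^{d-1}$ to each $\phi$ so that the coefficients $\beta_\phi$ of $t^{d-1}$ become distinct. Keep these changes so small that

$$|\phi(t)-Q_a(t)-p_j(t-a)|<1/R\qquad(|t-a|\le R) \tag{4.4}$$

whenever $\phi$ is the $j$-th entry at $a$. Fix $\beta<\min\beta_\phi$ and put $y_\phi=\sqrt{\beta_\phi-\beta}$. These numbers are positive and distinct.

*Step II: The near sites.* Put $\ell_a(t)=M(a^2-2at)$. For distinct stations $a,a'$ and $|t-a|\le R$,

$$\ell_{a'}(t)-\ell_a(t)=M\big[(t-a')^2-(t-a)^2\big]\ge3MR^2. \tag{4.5}$$

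Fix $M>0$ so large that, for all such $a,a',t$ and all $\phi$,

$$\phi+\ell_{a'}>Q_a+\ell_a+R,\qquad Q_{a'}+\ell_{a'}>Q_a+\ell_a+R. \tag{4.6}$$

The near site at $a$ has center $a$, scale $1$ and base $Q_a+\ell_a$.

*Step III: The curves and the far sites.* Everything chosen so far is now fixed, and a parameter $L$ tends to infinity. For each $\phi$ put

$$b_\phi=Ly_\phi,\qquad w_\phi=2M\omega_\phi\,b_\phi^{\,2-d},\qquad H_\phi(t)=\phi(t)-\frac{2y_\phi}{L}t^d .$$

Note that $w_\phi\to0$. For $i=1,\dots,m$, writing $a=a_i(\phi)$, $b=b_\phi$ and $w=w_\phi$, define the curve

$$f_{\phi,i}(t)=H_\phi(t)+\ell_a(t)\Big(1-\frac tb\Big)^{d-1}+w^d\,\bar p_i\Big(\frac{t-b}{w}\Big). \tag{4.7}$$

The far site of $\phi$ has center $b$, scale $w$ and base

$$q_\phi(t)=H_\phi(t)+\frac{2y_\phi}{L}(t-b)^d+2Mz_\phi b^{2-d}(t-b)^{d-1}. \tag{4.8}$$

The terms of degree $d$ in (4.8) cancel.

The curve $f_{\phi,i}$ is the $i$-th member of the far site of $\phi$. It is also a member of the near site at $a_i(\phi)$, in the position that $\phi$ occupies in that station's list. This gives (b). Each curve has degree at most $d$ and $d$-coefficient $O(1/L)$, which gives (a) for large $L$.

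If $\sigma=\sigma_{d-1}(m)$, counting incidences shows that $|\Phi|=\sigma$. There are thus $m\sigma$ curves and $2\sigma$ sites, which gives (c).

*Step IV: Conditions (L1) and (L2) at near sites.* For large $L$, the windows are disjoint and lie in a range $|t|=O(L)$. On that range the second term of (4.7) is $O(L)$, and the third is

$$O(w^2L^{d-2})=O(L^{2-d}).$$

On bounded sets, therefore, $f_{\phi,i}$ converges uniformly to $\phi+\ell_{a_i(\phi)}$. Conditions (L1) and (L2) at near sites follow from (4.4) and (4.6).

*Step V: Condition (L1) at far sites.* Since $d-1$ is odd,

$$\ell_a(t)\Big(1-\frac tb\Big)^{d-1}=2Mb^{2-d}\Big(a-\frac{a^2}{2b}\Big)(t-b)^{d-1}+2Mab^{1-d}(t-b)^d .$$

The view of $f_{\phi,i}$ from its far site is therefore exactly

$$\Big(2Mab^{1-d}-\frac{2y_\phi}{L}\Big)x^d+\frac{a-z_\phi-a^2/(2b)}{\omega_\phi}\,x^{d-1}+\bar p_i(x).$$

By (4.2), its limit differs from $p_i$ by less than $\eta R^{d-1}=1/R$ on $[-R,R]$. This proves (L1) for large $L$.

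*Step VI: Condition (L2) at far sites.* Let $\psi\ne\phi$ be another element of $\Phi$. On the far window of $\phi$ we have $t/L=y_\phi+o(1)$ and $q_\phi=H_\phi+o(1)$. There we also have $f_{\psi,i}=H_\psi+O(L)$ and

$$H_\psi(t)=t^{d-1}\big(\beta+y_\psi^2-2y_\psi t/L\big)+O(L^{d-2}).$$

The same expansion holds with $\phi$ in place of $\psi$. Subtracting gives

$$f_{\psi,i}(t)-q_\phi(t)=b_\phi^{\,d-1}\big[(y_\psi-y_\phi)^2+o(1)\big].$$

This tends to infinity while $w_\phi\to0$, so (L2) holds.

*Step VII: Condition (L3).* For two near sites, use the second inequality in (4.6) and $\theta>0$. For any other two sites, the center of either is at distance at least $\varepsilon L$ from the window of the other, for a fixed $\varepsilon>0$. All bases are $O(L^{d-1})$ on all windows. The roof of the first site thus exceeds the base of the second, on the second window, by at least

$$\theta\varepsilon^dL^d-O(L^{d-1}).$$

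All scales are at most $1$ for large $L$, so (L3) follows.

Q.E.D.

The far sites are much narrower than the near ones. This does no harm, because the embedding (3.1) preserves $d$-coefficients at every scale.

## Chapter V

## ENVELOPES OF POLYNOMIALS

### A. Layouts with $2^k$ Sites for Every Curve

Define $N_0(m)=N_k(0)=1$ and, for $k,m\ge1$,

$$N_k(m)=u\,D(u)\,N_{k-1}\big(D(u)\big),\qquad u=N_k(m-1). \tag{5.1}$$

Each $N_k$ is nondecreasing.

**Proposition 5.1.** Let $k,m\ge0$ and $R\ge1$. Let $p$ consist of $m$ polynomials of degree at most $d$, with $d$-coefficients less than $\theta$. Then $p$ has an $(R,\theta)$-layout with at most $N_k(m)$ sites in which every curve

(a) is a member of exactly $2^k$ sites, and

(b) has degree at most $d+2$ and a nonnegative coefficient of $t^{d+2}$.

**Proof of Proposition 5.1.**

We use induction on $k$, and for fixed $k$ induction on $m$. If $k=0$ or $m=0$, take one site with center $0$, scale $1$ and base $0$, and take the $p_j$ as the curves.

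Let $k,m\ge1$. Reorder the pattern, and perturb it by Lemma 3.1(b), so that the $d$-coefficient $\kappa<\theta$ of $p_m$ is strictly the largest. Choose $\theta'<\kappa$ above the other $d$-coefficients, and choose $\theta^*$ with $\kappa<\theta^*<\theta$.

*Step I: Add one member to every site.* Take $R'\ge R$ such that $p_m(y)\ge\theta'y^d$ for $|y|\ge R'$. By induction on $m$, the pattern $(p_1,\dots,p_{m-1})$ has an $(R',\theta')$-layout satisfying (a) and (b), with at most $u=N_k(m-1)$ sites.

At each site $B$, add $g_B=E_Bp_m$ as the $m$-th member. Outside $W_B$ we have $g_B\ge\rho_B$, so (L3) implies (L2) for this new curve. By Lemma 3.1(a) we now have an $(R,\theta)$-layout of $p$.

Add $\varepsilon t^{d+2}$ to each old curve, with $\varepsilon>0$ small enough for Lemma 3.1(c), and call the result $\mathcal I$. Declare the old curves inner and the $g_B$ outer. Every inner curve has a positive coefficient of $t^{d+2}$. So Lemma 3.2 applies to $\mathcal I$ and $\theta^*$, and supplies a number $R^*$.

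*Step II: Lay out the new curves.* The polynomials $g_B$ have degree at most $d$ and the common $d$-coefficient $\kappa$. By Theorem 4.1, the pattern $(g_B)$ has an $(R^*,\theta^*)$-layout $\mathcal G$ with at most $D(u)$ sites and curves. Each curve belongs to two sites. Choose $\theta^{**}<\theta^*$ above the $d$-coefficients of these curves.

Declare all curves of $\mathcal G$ outer. Lemma 3.2, applied to $\mathcal G$ and $\theta^{**}$, supplies a number $R^{**}$. By induction on $k$, the list of curves of $\mathcal G$ has an $(R^{**},\theta^{**})$-layout $\mathcal S$. It has at most $N_{k-1}(D(u))$ sites, and its curves satisfy (b) and belong to $2^{k-1}$ sites each.

Then $\mathcal O=\mathcal S[\mathcal G]$ is an $(R^*,\theta^*)$-layout of $(g_B)$. Its curves are those of $\mathcal S$, and each now belongs to $2^k$ sites.

*Step III: Substitute.* By Lemma 3.2, $\mathcal O[\mathcal I]$ is an $(R,\theta)$-layout of $p$, and (5.1) bounds its number of sites. Copies of inner curves belong to $2^k$ sites, as they did in $\mathcal I$. So do the curves of $\mathcal O$, since each $g_B$ belongs to exactly one site of $\mathcal I$. Finally, embedding multiplies the coefficient of $t^{d+2}$ by a positive number, so (b) holds.

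Q.E.D.

### B. The Size of the Layouts

**Lemma 5.1.** There is a $c\ge2$, depending only on $d$, such that $N_k(m)+3\le A_{c+k+1}(3m+2)$ for all $k,m\ge0$.

**Proof of Lemma 5.1.**

Choose $c\ge2$ with $3uD(u)+3\le A_c(u+3)$ for all $u\ge1$. The case $k=0$ is immediate.

For $k,m\ge1$ write $A=A_{c+k}$, $u=N_k(m-1)$ and $y=A(u+3)$. By induction on $k$,

$$N_{k-1}(D(u))\le A(3D(u)+2)\le A(y).$$

Hence

$$N_k(m)+3\le y\,A(y)\le A(y)^2\le A(A(y))=A^{(3)}\big(N_k(m-1)+3\big).$$

Since $N_k(0)+3=A^{(2)}(1)$, we obtain $N_k(m)+3\le A^{(3m+2)}(1)=A_{c+k+1}(3m+2)$.

Q.E.D.

### C. The Lower Bound

**Theorem 5.1.** For each integer $s\ge4$ there is a $c_s>0$ such that, for all $v\ge2$,

$$K_s(v)\ge c_s\,v\,2^{r\alpha(v)},\qquad r=\Big\lfloor\frac{s-2}2\Big\rfloor .$$

**Proof of Theorem 5.1.**

Fix $k\ge0$. Suppose that a family of $h$ polynomials of degree at most $d$, with $d$ even, has $N$ switchings. Apply Proposition 5.1 to it as a pattern, with any sufficiently large $\theta$.

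For large $R$, conditions (L1) and (L2) reproduce the $N$ switchings in every window. If the layout has $\sigma$ sites, it therefore has at least $N\sigma$ switchings. Counting memberships shows that it has exactly $h\sigma/2^k$ curves. Thus the degree bound rises by two, the number of switchings per polynomial is multiplied by at least $2^k$, and the number of polynomials is at most $hN_k(h)$.

Start from the pair $t,-t$, which has one switching. Apply this operation for $d=2,4,\dots,2r$ in turn, with the same $k$. We obtain $h_r$ polynomials of degree at most $2r+2\le s$, with at least $2^{rk-1}h_r$ switchings.

To bound $h_r$, take one $c$ in Lemma 5.1 for all these $d$, and put $A=A_{c+k+1}$. If $h\le H$ and $H\ge4$, then $3H+2\le A(H)$, so

$$hN_k(h)\le H\,A(3H+2)\le A(A(H))^2\le A^{(3)}(H).$$

Consequently, with $c'=\max(c+2,3r+2)$,

$$h_r\le A^{(3r)}(4)=A_{c+k+2}(3r+2)\le A_{k+c'}(k+c').$$

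If $\alpha(v)>c'$, choose $k=\alpha(v)-1-c'$. Then $h_r<v$.

Let the witnesses lie in $[-X,X]$, where $X>0$. Take $\lfloor v/h_r\rfloor$ points $a$ spaced $3X$ apart. For each of them form the copies

$$f(t-a)+M(a^2-2at)$$

of our polynomials $f$. By the calculation in (4.5), for large $M$ each copy lies below all the other copies on $[a-X,a+X]$. The switchings of the copies therefore add, and

$$K_s(v)\ge\lfloor v/h_r\rfloor\,2^{rk-1}h_r\ge2^{rk-2}\,v=2^{-r(c'+1)-2}\,v\,2^{r\alpha(v)} .$$

Only finitely many $v$ have $\alpha(v)\le c'$. They are covered by decreasing $c_s$, since $K_s(v)\ge1$.

Q.E.D.

**Corollary 5.1.** For every fixed $s\ge6$, $K_s(v)/\lambda_5(v)\to\infty$. Moreover, there is no constant $C$ such that $K_s(v)=O(v\,C^{\alpha(v)})$ for every fixed $s$.

**Proof of Corollary 5.1.**

The first assertion follows from (2.3) and $r\ge2$. For the second, choose $s$ with $2^r>C$.

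Q.E.D.

## Chapter VI

## RELATION TO CONTROL THEORY

### A. Controls with Many Switchings

General position is possible in (2.1), for a polytope with at least one edge, only if $F$ has a cyclic vector. No other assumption on $F$ is needed below.

**Theorem 6.1.** Let $n\ge5$, let $F$ be a real $n\times n$ matrix with a cyclic vector, let $T>0$, and let $v\ge2n+2$. There exist a polytope $U\subset\mathbb R^n$ with at most $v$ vertices and vectors $\pi,S\in\mathbb R^n$ such that:

(a) $U$ contains the origin in its interior and satisfies the general position condition;

(b) the parametric program (2.2) has a unique solution $u^*(t)$ at all but finitely many $t$, and $u^*$ is piecewise constant with at least

$$c_n'\,v\,2^{\lfloor(n-3)/2\rfloor\,\alpha(v)}$$

switchings, where $c_n'>0$ depends only on $n$;

(c) $u^*$ is the only admissible control that minimizes $\pi'x(T)$;

(d) the minimum time from $0$ to $S$ is $T$, and $u^*$ is the only time-optimal control.

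**Proof of Theorem 6.1.**

Take at most $\lfloor v/2\rfloor$ polynomials $f_i$ of degree at most $n-1$ with the number $N$ of switchings given by Theorem 5.1. Since $\alpha(\lfloor v/2\rfloor)\ge\alpha(v)-1$ for $v\ge12$, $N$ has the size stated in (b). Subtract a common constant so that the envelope is negative at all witnesses.

The matrix $F'$ also has a cyclic vector, and we take it as $\pi$. The first $n$ derivatives $\gamma,\dot\gamma,\dots,\gamma^{(n-1)}$ at $\tau=T/2$ are then independent. So for $0<\delta\le1$ there is a unique $u_i\in\mathbb R^n$ for which $\gamma(t)'u_i$ has, at $\tau$, the Taylor polynomial

$$\delta^{n-1}f_i\big((t-\tau)/\delta\big)$$

of order $n-1$. Its coefficients in powers of $t-\tau$ are bounded as $\delta\to0$, and hence so is $u_i$. Taylor's theorem gives

$$\delta^{1-n}\,\gamma(\tau+\delta x)'u_i=f_i(x)+O(\delta)$$

uniformly for bounded $x$. For small $\delta$, the functions $\gamma(t)'u_i$ thus have $N$ switchings in $(0,T)$, with a negative minimum at each witness.

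Adjoin the $n+1$ vertices of a simplex containing the origin in its interior. Make it so small that none of these vertices is a minimizer at a witness. There are now at most $v$ points.

The noncyclic vectors form a proper algebraic subset of $\mathbb R^n$. An arbitrarily small perturbation therefore makes the difference of any two of the points cyclic. It preserves the switchings and keeps the origin interior. Let $U$ be the convex hull of the perturbed points. This proves (a).

If $w$ is cyclic, the analytic function $\gamma(t)'w$ is not identically zero, so it has finitely many zeros in $[0,T]$. The minimizer in (2.2) is therefore a unique vertex outside a finite set of times, and it is constant between those times. The witnesses give (b).

Let $S$ be the state reached by $u^*$ at time $T$. For any admissible $u$,

$$\pi'\big(x(T)-S\big)=\int_0^T\gamma(t)'\big(u(t)-u^*(t)\big)\,dt\ge0,$$

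with equality only if $u=u^*$ almost everywhere. This proves (c), and shows that only $u^*$ reaches $S$ at time $T$.

If $S$ could be reached earlier, we could first wait at the origin with $u=0$ and then arrive exactly at time $T$. That control would differ from $u^*$ on an interval, because $0$ is not a vertex. This contradiction proves (d).

Q.E.D.

### B. Consequences for the Parametric Subproblem

Since $\pi'x(T)=\int_0^T(\pi'Fx+\pi'u)\,dt$, part (c) is a free final state problem with a linear loss of the kind treated in [1]. The parametric simplex method used there must change basis at every switching. The lower bound applies equally to any method that lists the pieces of the optimal control.

For comparison, suppose that $F$ has real eigenvalues and that general position holds. By the maximum principle, a time-optimal control solves (2.2) for some $\pi\ne0$, with a unique minimizer at all but finitely many times [3]. For two vertices that it uses, $\gamma(t)'(u_i-u_j)$ is a nonzero solution of a linear equation of order $n$ with real characteristic roots. Such a solution has at most $n-1$ zeros. The control thus has fewer than $\lambda_{n-1}(v)$ switchings. This is the argument of [4].

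## Chapter VII

## EXAMPLES

The simplest system covered by Theorem 6.1 is the chain

$$\dot x_1=x_2+u_1,\quad\dots,\quad\dot x_{n-1}=x_n+u_{n-1},\quad\dot x_n=u_n .$$

With $\pi=(1,0,\dots,0)'$, the objective in (2.2) is $\sum_{j=0}^{n-1}u_{j+1}(T-t)^j/j!$. The vertices of $U$ are then coefficient vectors of polynomials. Table 1 compares Theorem 6.1 with the upper bound of Section VI.B.

**Table 1.** Orders of growth of the largest number of switchings of a time-optimal control, for real eigenvalues and general position; $\alpha=\alpha(v)$.

| Order $n$ | Lower bound proved here | Davenport–Schinzel upper bound |
|---|---|---|
| 5 | $v\,2^{\alpha}$ | $v\,2^{\alpha}$ |
| 6 | $v\,2^{\alpha}$ | $v\,\alpha\,2^{\alpha}$ |
| 7, 8 | $v\,4^{\alpha}$ | $v\,2^{(1+o(1))\alpha^2/2}$ |
| 9, 10 | $v\,8^{\alpha}$ | $v\,2^{(1+o(1))\alpha^3/6}$ |

The polytopes needed to exhibit these rates are enormous. The results concern which bounds can hold for all problems, and they do not predict the running time on problems of practical size.

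The second example is a problem of Atallah [13]: how often can the nearest to the origin of $v$ moving points in the plane change? Suppose the coordinates are polynomials in time of degree at most $j$, where $j\ge2$. Take the family of Theorem 5.1 with $s=2j$, and add a common large multiple of $1+t^{2j}$. Each polynomial becomes positive, and is hence a sum of two squares of polynomials of degree at most $j$. These pairs define motions in which the nearest point changes at least $c_{2j}\,v\,2^{(j-1)\alpha(v)}$ times.

## ABSTRACT

For every fixed $s\ge4$, the lower envelope of $v$ real polynomials of degree at most $s$ can have $\Omega\big(v\,2^{\lfloor(s-2)/2\rfloor\alpha(v)}\big)$ breakpoints, where $\alpha$ is the inverse Ackermann function. The base of this exponential grows exponentially with the degree. The main tool reproduces any configuration of polynomials of degree $d-1$, for even $d$, by polynomials of degree $d$ that each take part in two copies.

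It follows that, for every system $\dot x=Fx+u$ of fixed order $n\ge5$ with a cyclic matrix $F$, and every horizon, there are a control polytope in general position with at most $v$ vertices and a target for which the unique time-optimal control switches $\Omega\big(v\,2^{\lfloor(n-3)/2\rfloor\alpha(v)}\big)$ times. Matching upper bounds are not proved for $s\ge5$ or $n\ge6$.

**Key words:** optimal control, parametric programming, switchings, lower envelopes, Davenport–Schinzel sequences.
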